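\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}

\begin{document}

\title{On the uniformity of the eigenvalues of random butterfly matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of Trogdon's theorem that two classes of random butterfly matrices have a uniform density of states and that the eigenvalues of Haar-butterfly matrices are almost surely uniform. Both facts are obtained by translating the random angles. No traces of powers, Fourier coefficients or polynomial approximations are needed. The almost sure limit is established for all square-integrable test functions, with a sharp variance bound.
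\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the spectra of random butterfly matrices, which are orthogonal matrices of size $N=2^n$ assembled recursively from plane rotations. Parker \cite{Parker} proposed transformations of this kind as a fast way to randomize a linear system before Gaussian elimination. Trogdon \cite{Trogdon} showed that, for two natural ensembles, the expected eigenvalue distribution is uniform on the unit circle. For one of them, the Haar-butterfly ensemble, he also proved almost sure convergence to the uniform distribution.

His proof uses the method of moments. One computes moments of $\operatorname{tr}Q^k$ for each $k$ and then passes from the monomials $z^k$ to a general test function by trigonometric approximation. We avoid both steps with the following observation: \emph{apart from their pairing by complex conjugation, the eigenvalues of a Haar-butterfly matrix are pairwise independent}. The variance of any linear statistic can then be read off directly.

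Several ingredients come from earlier work. The formula for the Haar-butterfly eigenvalues and the block structure used in Section~\ref{s:nonsimple} appear in \cite[Sections 2.2 and 3.1]{Trogdon}, and both are derived again below. Peca-Medlin and Trogdon \cite[Section 1.4]{PT} obtain the eigenvalues from Kronecker products, as we do, and note that each one is uniform. Our variance computation is the analogue, for signed sums on the circle, of the one by Erd\H{o}s and R\'enyi \cite{ER} for random subset sums in a finite abelian group. Tkocz, Smaczy\'nski, Ku\'s, Zeitouni and \.Zyczkowski \cite[Section 4]{TSKZZ} use linear independence of index vectors to control joint laws of eigenphases in tensor products of $2\times2$ Haar unitary matrices. What is offered here is the use of these ideas to shorten the proof of Trogdon's theorem.\footnote{The dissertation \cite{PM} also treats spectral properties of butterfly matrices. We have not been able to consult it.}

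The rest of this section contains the definitions, one elementary lemma and the statement of the theorem. Section~\ref{s:haar} treats Haar-butterfly matrices and Section~\ref{s:nonsimple} treats the second ensemble. Section~\ref{s:conclusion} compares the two proofs. No result from the works above is assumed.

\subsection{Butterfly matrices}

A \emph{uniform angle} is a uniform random element of $\mathbb R/2\pi\mathbb Z$, and $X\sim Y$ denotes equality in distribution. The plane rotations share a basis of eigenvectors:
\begin{align}\label{e:rot}
R(\theta)=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix},
\qquad u_{\pm1}=\begin{bmatrix}1\\ \pm\I\end{bmatrix},
\qquad R(\theta)u_{\pm1}=\E^{\pm\I\theta}u_{\pm1}.
\end{align}

\begin{definition}
Set $Q^{(1)}=[1]$. For $N=2^n$, $n\geq1$, set
\begin{align}\label{e:rec}
Q^{(N)}=\begin{bmatrix}\cos\theta\,A&\sin\theta\,B\\-\sin\theta\,A&\cos\theta\,B\end{bmatrix}\in\mathrm O(N),
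\end{align}
where $A\sim B\sim Q^{(N/2)}$ and $\theta$ is a uniform angle independent of $(A,B)$. If $A=B$ at every step, $Q^{(N)}$ is a \emph{Haar-butterfly matrix}. If $A$ and $B$ are independent at every step, it is a \emph{non-simple butterfly matrix}.
\end{definition}

\subsection{Uniform measure}

Let $\mu$ be the uniform probability measure on $\mathbb U=\{z\in\mathbb C:|z|=1\}$. We identify it by its invariance, using the following standard fact with $d=1$ or $d=2$.

\begin{lemma}\label{l:inv}
If a probability measure $\nu$ on the group $\mathbb U^d$ is invariant under multiplication by every element of $\mathbb U^d$, then $\nu$ is the product measure $\mu^d$.
\end{lemma}

\begin{proof}
Let $z$ and $w$ be independent, with laws $\nu$ and $\mu^d$. Conditioning on $w$ shows that $wz$ has law $\nu$. Conditioning on $z$ shows that it has law $\mu^d$.
\end{proof}

\subsection{Eigenvalue distributions}

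If an $m\times m$ matrix $M$ has eigenvalues $\lambda_1,\dots,\lambda_m\in\mathbb U$, listed with multiplicity, write $\mu_M=\frac1m\sum_j\delta_{\lambda_j}$. For random $M$, the \emph{density of states} is the averaged measure $\mathbb E\mu_M$.

\begin{theorem}\label{t:main}
Let $N=2^n$, $n\geq1$.
\begin{enumerate}
\item[(a)] A Haar-butterfly matrix satisfies $\mathbb E\mu_{Q^{(N)}}=\mu$.
\item[(b)] Let $(Q^{(N)})_{n\geq1}$ be Haar-butterfly matrices on one probability space, with any joint distribution. For every Borel function $f:\mathbb U\to\mathbb C$ with $\int|f|^2\D\mu<\infty$,
\begin{align}\label{e:as}
\lim_{n\to\infty}\int f\D\mu_{Q^{(N)}}=\int f\D\mu\quad\text{almost surely}.
\end{align}
\item[(c)] A non-simple butterfly matrix satisfies $\mathbb E\mu_{Q^{(N)}}=\mu$, and $\mathbb E[(Q^{(N)})^k]=0$ for every integer $k\neq0$.
\end{enumerate}
\end{theorem}

For continuous $f$, part (b) is the almost sure uniformity of \cite[Theorem 2.3]{Trogdon}. Parts (a) and (c) are the uniformity results obtained there from Lemmas 2.2 and 3.1.

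\section{Haar-butterfly matrices}\label{s:haar}

When $A=B$, the matrix \eqref{e:rec} is $R(\theta)\otimes A$. Hence a Haar-butterfly matrix has the form $R(\theta_1)\otimes\cdots\otimes R(\theta_n)$, where $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is a vector of independent uniform angles. By \eqref{e:rot}, it is diagonal in the basis $u_{\epsilon_1}\otimes\cdots\otimes u_{\epsilon_n}$, and its $N$ eigenvalues are
\begin{align}
\lambda_\epsilon=\E^{\I\,\epsilon\cdot\boldsymbol\theta},\qquad \epsilon\in\{-1,1\}^n.
\end{align}

\subsection{Joint distribution of two eigenvalues}

\begin{lemma}\label{l:pair}
Each $\lambda_\epsilon$ has law $\mu$. If $\eta\neq\pm\epsilon$, then $\lambda_\epsilon$ and $\lambda_\eta$ are independent.
\end{lemma}

\begin{proof}
For $v\in\mathbb R^n$, the translation $\boldsymbol\theta\mapsto\boldsymbol\theta+v$ preserves the law of $\boldsymbol\theta$ and rotates $\lambda_\epsilon$ through the angle $\epsilon\cdot v$. This angle is arbitrary, so $\lambda_\epsilon$ has law $\mu$ by Lemma~\ref{l:inv}. If $\eta\neq\pm\epsilon$, the two sign vectors are linearly independent, so the pair of angles $(\epsilon\cdot v,\eta\cdot v)$ is also arbitrary. By the same lemma, $(\lambda_\epsilon,\lambda_\eta)$ has law $\mu\times\mu$.
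\end{proof}

\subsection{Uniformity of the eigenvalues}

\begin{proof}[Proof of Theorem~\ref{t:main}(a) and (b)]
Part (a) holds because every $\lambda_\epsilon$ has law $\mu$. For (b), subtract a constant so that $\int f\D\mu=0$, and put $X_n=\int f\D\mu_{Q^{(N)}}$. Then
\begin{align}\label{e:var}
\mathbb E|X_n|^2=\frac1{N^2}\sum_{\epsilon,\eta}\mathbb E\Big[f(\lambda_\epsilon)\overline{f(\lambda_\eta)}\Big]\leq\frac2N\int|f|^2\D\mu.
\end{align}
Indeed, the terms with $\eta\neq\pm\epsilon$ vanish by Lemma~\ref{l:pair}, and each of the other $2N$ terms has modulus at most $\int|f|^2\D\mu$ by the Cauchy--Schwarz inequality. Since $N=2^n$, we get $\mathbb E\sum_n|X_n|^2<\infty$. Thus $\sum_n|X_n|^2$ is finite almost surely, and so $X_n\to0$ almost surely.
\end{proof}

The next two remarks are not needed for the theorem.

\begin{remark}
Apply \eqref{e:as} to the indicators of the countably many arcs whose endpoints are roots of unity. Every continuous function is a uniform limit of linear combinations of these. Hence a single null set serves for all continuous $f$, that is, $\mu_{Q^{(N)}}\to\mu$ weakly with probability one.
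\end{remark}

\begin{remark}
Since $\lambda_{-\epsilon}=\overline{\lambda_\epsilon}$, equality holds in \eqref{e:var} whenever $f(\bar z)=f(z)$. Also, the function in \eqref{e:var} may depend on $n$. Let $J_n$ be arcs with $\sum_n(2^n\mu(J_n))^{-1}<\infty$. Taking $f=\mathbf 1_{J_n}/\mu(J_n)-1$ gives
\begin{align*}
\mu_{Q^{(N)}}(J_n)/\mu(J_n)\to1\quad\text{almost surely}.
\end{align*}
This covers arcs of length $(\log N)^2/N$, which is close to the mean eigenvalue spacing.
\end{remark}

\section{Non-simple butterfly matrices}\label{s:nonsimple}

For this ensemble we do not compute the eigenvalues. It is enough to find a translation of the angles that rotates half of the spectrum rigidly. The argument then ends in the same way as the familiar one for Haar unitary matrices.

\begin{proof}[Proof of Theorem~\ref{t:main}(c)]
Partition $Q=Q^{(N)}$ into $2\times2$ blocks. The $(j,\ell)$ block has the form $w_{j\ell}R(\varphi_\ell)$, where $\varphi_1,\dots,\varphi_{N/2}$ are independent uniform angles and $W=(w_{j\ell})$ is a real matrix independent of them. This holds for $N=2$ with $W=[1]$. It is preserved by \eqref{e:rec}, which concatenates the angles $\varphi_\ell$ of $A$ and $B$ and multiplies their coefficients by $\cos\theta$ or $\pm\sin\theta$.

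Put $U=(w_{j\ell}\E^{\I\varphi_\ell})$. By \eqref{e:rot}, for $x\in\mathbb C^{N/2}$,
\begin{align}
Q(x\otimes u_1)=(Ux)\otimes u_1,\qquad Q(x\otimes u_{-1})=(\overline Ux)\otimes u_{-1}.
\end{align}
So $Q$ equals $U\oplus\overline U$ in a non-random basis, and $\mu_Q=\frac12(\mu_U+\mu_{\overline U})$.

Adding $t$ to every $\varphi_\ell$ shows that $\E^{\I t}U\sim U$ for all real $t$. Hence $\mathbb E\mu_U$ is rotation invariant and equals $\mu$ by Lemma~\ref{l:inv}. Its reflection $\mathbb E\mu_{\overline U}$ then equals $\mu$ too, and so $\mathbb E\mu_Q=\mu$. Finally, $\mathbb E[U^k]=\E^{\I kt}\,\mathbb E[U^k]$ for all $t$. For $k\neq0$ this forces $\mathbb E[U^k]=0$, and therefore $\mathbb E[Q^k]=0$.
\end{proof}

\section{Conclusion}\label{s:conclusion}

All three parts of Theorem~\ref{t:main} come from one symmetry: independent uniform angles can be translated without changing their law. Table~\ref{table} shows what this replaces.

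The moment proof of (b) can itself be shortened. The Kronecker product gives $N^{-1}\operatorname{tr}(Q^{(N)})^k=\prod_j\cos k\theta_j$, and one can sum second moments, as above, in place of using the Chebyshev inequality and the Borel--Cantelli lemma. Even in that form, it treats only the monomials directly. It still needs the density of trigonometric polynomials, or Weyl's criterion, to reach the theorem. Lemma~\ref{l:pair} is about as short as the trace computation and yields the second moment bound for $f$ itself. The approximation stage therefore disappears, and the assumption that $f$ is continuous goes with it.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{.55\linewidth}|p{.35\linewidth}}
Step in \cite{Trogdon} & Present proof\\
\hline
Trace criterion for uniformity, by uniqueness of Fourier coefficients (Theorem 1.10) & Lemma~\ref{l:inv}\\
Formula for matrix powers and recursion for squared traces (Lemma 2.2, Theorem 2.3) & Lemma~\ref{l:pair} and \eqref{e:var}\\
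Passage from traces to continuous functions by trigonometric approximation (Theorem 1.12) & Not needed\\
Expansion of $Q^k$ as a sum over paths (Lemma 3.1) & $\E^{\I t}U\sim U$
\end{tabular}
\vspace{.1in}
\caption{The steps of the original proof and their counterparts here.}\label{table}
\end{table}

\end{document}
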